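# The Efficiency of Logistic Regression Relative to Normal Discrimination When Dimension and Separation May Grow

Claude

*Autonomous unpublished manuscript*

Two $p$-variate normal populations, with a common covariance matrix and fixed prior probabilities, are to be told apart using $n$ classified cases. Efron found the limiting efficiency of logistic regression relative to normal discrimination when $p$ and the Mahalanobis distance $\Delta$ are fixed. Here both vary with $n$, and $\Delta$ is only required to stay away from zero. With $\varepsilon$ the optimal error rate, Efron's formula is shown to hold whenever $p/(n\varepsilon)\to0$. If $p$ and $\Delta$ tend to infinity and $p/(n\varepsilon)$ has a limit strictly between $0$ and $e$, the formula must be multiplied by an explicit factor, whose sharp bounds are $e/\{2\pi(e-1)\}\approx.25$ and $1$. For $p\ge2$ and every $n\ge p+2$, with both populations represented, normal discrimination is also shown to have the stochastically smallest angular error among affine equivariant procedures.

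## 1. INTRODUCTION AND SUMMARY

Let $(y_1,\mathbf x_1),\dots,(y_n,\mathbf x_n)$ be independent copies of a pair $(y,\mathbf x)$ distributed as

$$
\begin{aligned}
y&=+1,\quad \mathbf x\sim N_p(\boldsymbol\mu_1,\boldsymbol\Sigma)\quad\text{with probability }\pi_1,\\
y&=-1,\quad \mathbf x\sim N_p(\boldsymbol\mu_0,\boldsymbol\Sigma)\quad\text{with probability }\pi_0=1-\pi_1 .
\end{aligned}\tag{1.1}
$$

Put $\lambda=\log(\pi_1/\pi_0)$ and $\Delta^2=(\boldsymbol\mu_1-\boldsymbol\mu_0)'\boldsymbol\Sigma^{-1}(\boldsymbol\mu_1-\boldsymbol\mu_0)$. The posterior log odds is a linear function $\beta_0+\boldsymbol\beta'\mathbf x$. Classifying by its sign gives the smallest possible error rate, which we call $\varepsilon$.

*Normal discrimination* estimates this function by maximizing the full likelihood. *Logistic regression* maximizes the likelihood of the $y_j$ given the $\mathbf x_j$. With probability one, either the latter maximum is attained or some linear function classifies every training case correctly [1]. In the second case we allow logistic regression to use any such function. Normal discrimination may be defined arbitrarily when a population is missing from the sample.

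Write $\widehat{\mathrm{ER}}$ and $\overline{\mathrm{ER}}$ for the respective error rates of the two fitted rules, and consider the ratio of expected regrets

$$
\mathrm{Eff}_{n,p}=E\{\widehat{\mathrm{ER}}-\varepsilon\}\big/E\{\overline{\mathrm{ER}}-\varepsilon\}.\tag{1.2}
$$

Efron [7, Theorem 2] showed that for fixed $p$, $\lambda$ and $\Delta$ its limit is

$$
\mathrm{Eff}_p(\lambda,\Delta)=\frac{Q_1+(p-1)Q_2}{Q_3+(p-1)Q_4},\tag{1.3}
$$

where, with $\varphi$ the standard normal density,

$$
\begin{gathered}
Q_1=1+\frac{\Delta^2}4+\lambda(\pi_0-\pi_1)+\frac{\lambda^2}{\Delta^2}+2\pi_1\pi_0\lambda^2,\qquad Q_2=1+\pi_1\pi_0\Delta^2,\\
Q_3=\frac{A_2+2A_1\lambda/\Delta+A_0\lambda^2/\Delta^2}{A_0A_2-A_1^2},\qquad Q_4=\frac1{A_0},\qquad
A_i=\int\frac{e^{-\Delta^2/8}x^i\varphi(x)\,dx}{\pi_1e^{\Delta x/2}+\pi_0e^{-\Delta x/2}} .
\end{gathered}
$$

This article determines how large the sample must be for (1.3) to apply uniformly, and what replaces it for well separated populations when the sample is smaller. We fix $\pi_1\in(0,1)$ and $\Delta_0>0$, and let $p\ge1$ and $\Delta\ge\Delta_0$ depend on $n$. The answer involves

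$$
m=n\varepsilon ,
$$

the expected number of training cases misclassified by the optimal rule. The main result, contained in Theorems 1 and 2, is

$$
\frac{\mathrm{Eff}_{n,p}}{\mathrm{Eff}_p(\lambda,\Delta)}\longrightarrow
\begin{cases}
1 & \text{if } p/m\to0,\\[2pt]
\Gamma(\kappa)=\dfrac{\kappa}{2\pi(e^L-1)} & \text{if } p\to\infty,\ \Delta\to\infty,\ p/m\to\kappa\in(0,e).
\end{cases}\tag{1.4}
$$

The number $L$ comes from solving, for $0<a<\frac12$ and $g>0$, the equations

$$
L=-g\frac{\partial\log I}{\partial g}=1-a\frac{\partial\log I}{\partial a},\qquad \kappa=gIe^L,\qquad
I(a,g)=\int_0^1\Big(\frac{1-h}h\Big)^ae^{-gh}\,dh.\tag{1.5}
$$

It does not depend on $\pi_1$, and $e^L$ is the limit of $\overline{\mathrm{ER}}/\varepsilon$. When $\kappa>e$, the training set is linearly separable with probability tending to one. Some rounded values follow. The inner columns correspond to $g=.5,1,2,4$, and the outer ones are limits.

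| $\kappa$ | 0 | .71 | 1.27 | 2.05 | 2.64 | $e$ |
|---|---|---|---|---|---|---|
| $e^L$ | 1 | 1.13 | 1.27 | 1.58 | 2.26 | $e$ |
| $\Gamma$ | 1 | .87 | .75 | .56 | .33 | .25 |

We prove that $e/\{2\pi(e-1)\}<\Gamma(\kappa)<1$ throughout $(0,e)$. The condition $p/m\to0$ therefore cannot be relaxed to $p\le cm$, however small the constant $c$. For well separated populations, (1.3) can overstate the efficiency of logistic regression by a factor approaching four. The number $m$ is often modest: with $\pi_1=\frac12$, $\Delta=4$ and $n=1{,}000$, it is about 23.

Section 6 gives a comparison that involves no limit. It derives the exact conditional distribution of the angular error of any affine equivariant procedure, and shows that normal discrimination makes this error stochastically smallest.

The closest earlier work is by Mai and Liao [11], Deng, Kammoun and Thrampoulidis [6], and Mignacco et al. [12]. They find the limiting error rate of logistic regression under (1.1) when $p$ is proportional to $n$ and $\Delta$ is bounded, and [6] and [12] also locate the separability threshold. We do not treat that regime again. In both lines of (1.4), $p/n$ and the two regrets tend to zero, so those limits do not determine (1.2). Our use of Gordon's inequality in Section 5 follows [6], [12] and [16].

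For logistic regression in growing dimension, see also He and Shao [9] and Chardon, Lerasle and Mourtada [4]. The latter bound the logistic risk, sharply up to constant factors, when $\mathbf x$ has a single normal distribution. Lee and Wang [10] extend Efron's fixed-parameter comparison to other classifiers. Section 6 is related to the optimality of least squares among convex losses in the proportional limit [11, 15], and to the classical theory of optimum classification rules [5], which concerns expected error.

## 2. ERROR RATE ON THE LOG ODDS SCALE

As in [7], an affine change of coordinates lets us assume $\boldsymbol\Sigma=\mathbf I$ and $\boldsymbol\mu_1=-\boldsymbol\mu_0=(\Delta/2)\mathbf e_1$. The log odds is then $t=\lambda+\Delta x_1$. In Sections 2–5, $c$ and $C$ denote positive constants that depend only on $\pi_1$ and $\Delta_0$ and may change from line to line. The letter $G$ denotes an independent standard normal variable.

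Write a linear function as $b+\rho t+\boldsymbol\eta'(x_2,\dots,x_p)'$, and put

$$
\boldsymbol\theta=(b,\rho,\boldsymbol\eta),\qquad u=yt,\qquad \mathbf w=y(x_2,\dots,x_p)',\qquad \mathbf z=(y,u,\mathbf w).
$$

A case is classified correctly when $\boldsymbol\theta'\mathbf z>0$, and the true parameter is $\boldsymbol\theta_0=(0,1,\mathbf 0)$. The vector $\mathbf w$ is standard normal and independent of $(y,u)$. The pair $(y,u)$ has density

$$
Ke^{u/2}\zeta(yu),\qquad \zeta(t)=e^{-(t-\lambda)^2/(2\Delta^2)},\qquad K=(\pi_1\pi_0)^{1/2}\varphi(\Delta/2)/\Delta.\tag{2.1}
$$

Let $K_0=K\zeta(0)$. Integrating (2.1) over $u<0$ shows that $K/\varepsilon$ and $K_0/\varepsilon$ lie between $c$ and $C$, and that both tend to $\frac14$ as $\Delta\to\infty$. Hence the density divided by $\varepsilon$ is at most $Ce^{u/2}$, is at least $c$ for $|u|\le1$, and tends to $e^{u/2}/4$ as $\Delta\to\infty$. Also $1/\varepsilon\le Ce^{\Delta^2}$ and $\varepsilon\Delta^4\le C$.

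We measure the displacement of a boundary from the optimal one by

$$
s=(b^2+|\boldsymbol\eta|^2)^{1/2}/\rho,\qquad\text{with } s=\infty\text{ if }\rho\le0.
$$

*Lemma 1:* The error rate of $\boldsymbol\theta$ satisfies

$$
\mathrm{ER}-\varepsilon=\tfrac12K_0s^2\{1+O(s)\}\quad\text{if } s\le1,\qquad
\mathrm{ER}\le C\varepsilon\exp\{\min(s,2\Delta)^2\}\quad\text{always}.\tag{2.2}
$$

If $\Delta\to\infty$, $b/\rho\to0$ and $|\boldsymbol\eta|/\rho\to s_0<\infty$, then $\mathrm{ER}/\varepsilon\to\exp(s_0^2/8)$.

*Proof:* Suppose $\rho>0$. Given $x_2,\dots,x_p$, the rule compares $t$ with a threshold $\xi$, and $\xi\sim N(-b/\rho,|\boldsymbol\eta|^2/\rho^2)$. By (2.1),

$$
\mathrm{ER}-\varepsilon=K\,E\int_0^\xi2\sinh(t/2)\,\zeta(t)\,dt.
$$

Since $\zeta\le1$ and $|\zeta'|\le1/\Delta_0$, the integral is $\zeta(0)\xi^2/2+O(|\xi|^3e^{|\xi|/2})$. It is also at most $4\{\cosh(\xi/2)-1\}$, and it tends to this bound as $\Delta\to\infty$. Taking expectations gives the expansion, the limit, and $\mathrm{ER}\le C\varepsilon e^{s^2}$. For $s\ge2\Delta$, use $\mathrm{ER}\le1$. ∎

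Let $\ell(x)=\log(1+e^{-x})$. When the training set is not separable, the logistic estimate $\bar{\boldsymbol\theta}$ minimizes

$$
F(\boldsymbol\theta)=\sum_{j=1}^n\ell(\boldsymbol\theta'\mathbf z_j),
$$

which is almost surely strictly convex for $n>p$. Because $\varepsilon$ may be very small, rare training sets could dominate the expected regret. The next lemma rules this out.

*Lemma 2:* If $p\le3m$, then $E(\overline{\mathrm{ER}}/\varepsilon)^4\le C$.

*Proof:* Let $N(\boldsymbol\theta)$ count the $j$ with $\boldsymbol\theta'\mathbf z_j\le0$. Whether or not the sample is separable, $N(\bar{\boldsymbol\theta})\log2\le F(\boldsymbol\theta_0)$. By (2.1),

$$
Ee^{F(\boldsymbol\theta_0)/4}\le\exp\{nE(e^{\ell(u)/4}-1)\}\le e^{Cm}.\tag{2.3}
$$

For $1\le r\le\Delta$, consider the slab $r-1\le u\le r$. Its intersection with either value of $y$ has probability between $c\varepsilon e^{r/2}$ and $C\varepsilon e^{r/2}$. If $s\ge2r$, then $\rho u\le\max(|b|,|\boldsymbol\eta|)$ on the slab. For a value of $y$ with $yb\le0$, this gives $\boldsymbol\theta'\mathbf z\le|\boldsymbol\eta|+\boldsymbol\eta'\mathbf w$. Conditionally on the slab, therefore, $\boldsymbol\theta'\mathbf z\le0$ has probability at least $c$.

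Except with probability $\exp(-cme^{r/2})$, the slab contains $N_r\ge cme^{r/2}$ training cases. The Vapnik–Chervonenkis bound [17, Section 8.3] and the bounded differences inequality apply to these cases. They show that the empirical and true conditional probabilities of all half-spaces differ by at most $C(p/N_r)^{1/2}+x$, except with probability $e^{-2N_rx^2}$.

Take $x$ to be a small constant and $r\ge r_1$, a large constant. Outside the two exceptional events, every $\boldsymbol\theta$ with $s\ge2r$ has $N(\boldsymbol\theta)\ge cme^{r/2}$. Enlarging $r_1$ and using (2.3), we find that the displacement $\bar s$ of $\bar{\boldsymbol\theta}$ satisfies

$$
\operatorname{prob}\{\bar s\ge2r\}\le3\exp(-cme^{r/2}),\qquad r_1\le r\le\Delta.
$$

Since $m\ge\frac13$, it follows that $E\exp\{4\min(\bar s,2\Delta)^2\}\le C$. Now apply (2.2). ∎

## 3. THE TWO PROCEDURES WHEN $p/m$ IS SMALL

Define

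$$
\hat V=\frac{Q_1+(p-1)Q_2}{n\pi_1\pi_0},\qquad \bar V=\frac{Q_3+(p-1)Q_4}{n\pi_1\pi_0},\tag{3.1}
$$

so that $\mathrm{Eff}_p=\hat V/\bar V$. We begin with normal discrimination. The next lemma covers both lines of (1.4), because $p\Delta^2/n=(p/m)\varepsilon\Delta^2$.

*Lemma 3:* If $p\le3m$ and $p\Delta^2/n\to0$, then $E\{\widehat{\mathrm{ER}}-\varepsilon\}\sim K_0\hat V/2$.

*Proof:* Put $\alpha^2=p\Delta^2/n$. Then $p/n\le C\alpha^2$ and $\alpha^4\le C\varepsilon$. In this proof, $O(\cdot)$ for a random quantity denotes a bound in every fixed $L^q$ norm. The group sizes satisfy $n_i\ge n\pi_i/2$ outside an event of probability $O(\alpha^8)$, and we condition on these inequalities.

Let $\hat\lambda=\log(n_1/n_0)$, $\mathbf d=\bar{\mathbf x}_1-\bar{\mathbf x}_0=\Delta\mathbf e_1+\mathbf f$, and $\tilde{\mathbf x}=(\bar{\mathbf x}_1+\bar{\mathbf x}_0)/2$. Given the labels, the pairs $(f_i,\tilde x_i)$ are independent and normal with mean zero, and

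$$
\operatorname{Var}f_i=4\operatorname{Var}\tilde x_i=\frac1{n_1}+\frac1{n_0},\qquad
2\operatorname{Cov}(f_i,\tilde x_i)=\frac1{n_1}-\frac1{n_0}.\tag{3.2}
$$

The fitted function is $\hat\lambda+\hat{\boldsymbol\beta}'(\mathbf x-\tilde{\mathbf x})$, where $\hat{\boldsymbol\beta}=\hat{\boldsymbol\Sigma}^{-1}\mathbf d$ and $n\hat{\boldsymbol\Sigma}$ is an independent Wishart matrix on $n-2$ degrees of freedom. Partitioning that matrix along $\mathbf d$ gives the standard representation (compare [3])

$$
R\hat{\boldsymbol\beta}=\mathbf d+|\mathbf d|\,\mathbf P_{\mathbf d}\mathbf G/\chi_{n-p},\qquad R=\chi^2_{n-p-1}/n.
$$

Here $\mathbf P_{\mathbf d}$ projects onto $\mathbf d^\perp$ and $\mathbf G\sim N_p(\mathbf 0,\mathbf I)$. The variables $\mathbf G$, $\chi_{n-p}$ and $R$ are independent of one another and of the labels and means.

The map $\mathbf d\mapsto|\mathbf d|\mathbf P_{\mathbf d}$ is Lipschitz in operator norm, with an absolute constant. Also $|\mathbf f|$ and $|\tilde{\mathbf x}|$ are $O\{(p/n)^{1/2}\}$, while $R-1$ and $n^{1/2}/\chi_{n-p}-1$ are $O(\alpha)$. Thus

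$$
R\hat{\boldsymbol\beta}=\Delta\mathbf e_1+\mathbf f+\Delta n^{-1/2}\mathbf P_{\mathbf e_1}\mathbf G+O(\alpha^2).
$$

Multiplying the fitted function by $R$ leaves the rule unchanged. The resulting parameter has $|\boldsymbol\theta-\boldsymbol\theta_0|=O(\alpha)$, $\rho=1+f_1/\Delta+O(\alpha^2)$, and

$$
b=R\hat\lambda-R\hat{\boldsymbol\beta}'\tilde{\mathbf x}-\lambda\rho
=(\hat\lambda-\lambda)+\lambda(R-ER)-(\Delta\tilde x_1+\lambda f_1/\Delta)+O(\alpha^2).
$$

The three leading terms are orthogonal. We have $nE(\hat\lambda-\lambda)^2\to1/(\pi_1\pi_0)$ and $n\operatorname{Var}R\to2$, so (3.2) yields

$$
Eb^2=\frac{Q_1}{n\pi_1\pi_0}+o(\alpha^2),\qquad E|\boldsymbol\eta|^2=\frac{(p-1)Q_2}{n\pi_1\pi_0}+o(\alpha^2).
$$

Since $Q_1\ge\max(1,\Delta^2/4-C)$, the quantity $\hat V$ is of exact order $\alpha^2$. Apply (2.2) on the event $|\boldsymbol\theta-\boldsymbol\theta_0|\le\frac12$. The complement has probability $O(\alpha^8)=o(\varepsilon\alpha^2)$, and the lemma follows. ∎

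For logistic regression, let

$$
\mathbf J=\varepsilon^{-1}E\{\ell''(u)\mathbf z\mathbf z'\},\qquad \mathbf S=-\nabla F(\boldsymbol\theta_0).
$$

The score $\mathbf S$ has mean zero and covariance $m\mathbf J$. The matrix $\mathbf J$ consists of a $2\times2$ block and the block $J_{11}\mathbf I_{p-1}$. By (2.1), its eigenvalues lie between $c$ and $C$.

In the coordinates $(\beta_0,\boldsymbol\beta)$, the inverse information is given by [7, (3.10)]. Since $b=\beta_0-\lambda\beta_1/\Delta$, that formula says that $\bar V$ is the trace of $(m\mathbf J)^{-1}$ with the entry for $\rho$ omitted. Thus $\bar V$ is of exact order $p/m$. As $\Delta\to\infty$, we have $J_{12}\to0$ and $J_{11}\to\frac12\int\ell''(u)e^{u/2}du=\pi/4$. Hence

$$
K_0\bar V/2\sim p/(2\pi n)\qquad(\Delta\to\infty).\tag{3.3}
$$

*Lemma 4:* For each $\omega>0$ there are $r\in(0,\omega]$ and $c_\omega>0$, depending only on $\omega,\pi_1,\Delta_0$, with the following property. If $p\le c_\omega m$, then with probability at least $1-Ce^{-c_\omega m}$,

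$$
\big|F(\boldsymbol\theta_0+\boldsymbol\delta)-F(\boldsymbol\theta_0)+\mathbf S'\boldsymbol\delta-\tfrac12m\boldsymbol\delta'\mathbf J\boldsymbol\delta\big|\le\omega m|\boldsymbol\delta|^2
\quad\text{for all }|\boldsymbol\delta|\le r.\tag{3.4}
$$

*Proof:* Fix $0<\tau<1/20$, and suppose $0\le\psi(u)\le e^{-3|u|/4}$. For a unit vector $\mathbf v$, the variable $\psi(u)(\mathbf v'\mathbf z)^2$ is bounded by one of the form $\psi(u)(1+u^2)(1+G^2)$. By (2.1), its $k$th moment is at most $\varepsilon C^kk!$. Bernstein's inequality, applied over a $\frac14$-net of at most $9^{p+1}$ unit vectors, gives

$$
\Big\|\sum_j\psi(u_j)\mathbf z_j\mathbf z_j'-nE\psi(u)\mathbf z\mathbf z'\Big\|\le\tau m\tag{3.5}
$$

except with probability $2\cdot9^{p+1}e^{-c\tau^2m}$. The subtracted matrix has norm at most $Cm$. We use (3.5) for $\psi=\ell''$ and for $\psi=e^{-3|u|/4}$.

Put $r=\tau^2$ and $\tau_j=\tau(1+|u_j|)$. For $\boldsymbol\delta=(\delta_1,\delta_2,\boldsymbol\eta)$ with $|\boldsymbol\delta|\le r$, write $d_j=\boldsymbol\delta'\mathbf z_j$ and $q_j=\boldsymbol\eta'\mathbf w_j$. Then $|d_j-q_j|\le\tau_j$. Let $R_j$ be the remainder after the quadratic term in the expansion of $\ell(u_j+d_j)$ about $u_j$.

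If $|q_j|\le2\tau_j$, we use $\ell''(u)\le e^{-|u|}$ and, as in [2], $|\ell'''|\le\ell''$. These give

$$
|R_j|\le\tfrac12\ell''(u_j)(e^{3\tau_j}-1)d_j^2\le C\tau e^{-3|u_j|/4}d_j^2 .
$$

Otherwise $|d_j|\le3(|q_j|-\tau_j)$ and $|R_j|\le d_j^2/8$. On the events (3.5), therefore,

$$
\sum_j|R_j|\le C(\tau m+T^2)|\boldsymbol\delta|^2,\qquad
T^2=\sup_{|\boldsymbol\eta|=1}\sum_j\big(|\boldsymbol\eta'\mathbf w_j|-\tau_j/r\big)_+^2,\tag{3.6}
$$

with $T=0$ when $p=1$.

To bound $T$, condition on the $u_j$ and let $\mathbf W$ have rows $\mathbf w_j'$. Then

$$
T=\sup_{|\boldsymbol\eta|=1,\ |\mathbf v|\le1}\Big\{\mathbf v'\mathbf W\boldsymbol\eta-\sum_j|v_j|\tau_j/r\Big\}.
$$

On this index set, the increments of $\mathbf v'\mathbf W\boldsymbol\eta$ have variances no larger than those of $\mathbf v'\mathbf G+\boldsymbol\eta'\tilde{\mathbf G}$, where $\mathbf G$ and $\tilde{\mathbf G}$ are independent standard normal vectors. The Sudakov–Fernique inequality orders the expected suprema accordingly, also when a common mean function is added [18]. Since $E(|G|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$,

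$$
E(T\mid u_1,\dots,u_n)\le p^{1/2}+\Big\{\sum_je^{-(1+|u_j|)^2/(2\tau^2)}\Big\}^{1/2}
\le p^{1/2}+\Big\{\tau\sum_je^{-3|u_j|/4}\Big\}^{1/2}.
$$

By the first diagonal entry of (3.5), the last sum is at most $Cm$ with the stated probability. As $T$ is 1-Lipschitz in $\mathbf W$, it exceeds its conditional mean by $(\tau m)^{1/2}$ with probability at most $e^{-\tau m/2}$. Outside these events, $T^2\le C\tau m$ provided $p\le\tau m$.

By (3.5) and (3.6), the left side of (3.4) is now at most $C\tau m|\boldsymbol\delta|^2$. Choose $\tau$ small, and then $c_\omega$ small. ∎

Lemmas 1–4 give the first line of (1.4).

*Theorem 1:* Let $\pi_1$ be fixed and $\Delta\ge\Delta_0$. Along any sequence of $(n,p,\Delta)$ with $p/m\to0$,

$$
E\{\widehat{\mathrm{ER}}-\varepsilon\}\sim K_0\hat V/2,\qquad E\{\overline{\mathrm{ER}}-\varepsilon\}\sim K_0\bar V/2,
$$

and so $\mathrm{Eff}_{n,p}/\mathrm{Eff}_p(\lambda,\Delta)\to1$.

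*Proof:* The first relation is Lemma 3. For the second, put $\boldsymbol\delta^*=(m\mathbf J)^{-1}\mathbf S$, and let $\boldsymbol\Pi$ delete the coordinate $\rho$. Then $E|\boldsymbol\Pi\boldsymbol\delta^*|^2=\bar V$. Also

$$
E|\mathbf S|^4\le3(m\operatorname{tr}\mathbf J)^2+nE|\ell'(u)\mathbf z|^4\le Cm^2p^2,
$$

so $E|\boldsymbol\delta^*|^4\le C(p/m)^2$.

Fix a small $\omega$, and let $\Omega$ be the event that (3.4) holds and $|\boldsymbol\delta^*|\le r/2$. Its complement has probability $O\{(p/m)^2\}$, with a constant depending on $\omega$.

On $\Omega$, consider the sphere $|\boldsymbol\delta-\boldsymbol\delta^*|=C_1\omega^{1/2}|\boldsymbol\delta^*|$, where $C_1$ is a large constant and $\omega$ is small enough that $C_1\omega^{1/2}\le1$. On this sphere the quadratic $-\mathbf S'\boldsymbol\delta+\frac12m\boldsymbol\delta'\mathbf J\boldsymbol\delta$ exceeds its value at $\boldsymbol\delta^*$ by more than $5\omega m|\boldsymbol\delta^*|^2$. By (3.4) and convexity, $F(\boldsymbol\theta_0+\boldsymbol\delta)$ attains its minimum inside the sphere. Lemma 1 then gives

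$$
\overline{\mathrm{ER}}-\varepsilon=\tfrac12K_0\big\{|\boldsymbol\Pi\boldsymbol\delta^*|^2+O(\omega^{1/2})|\boldsymbol\delta^*|^2\big\}\quad\text{on }\Omega.
$$

By Hölder's inequality and Lemma 2, the complement of $\Omega$ contributes $O\{\varepsilon(p/m)^{3/2}\}$ to $E\,\overline{\mathrm{ER}}$. It contributes $O\{(p/m)^2\}$ to $E|\boldsymbol\delta^*|^2$. The expected regret is therefore $\frac12K_0\bar V\{1+O(\omega^{1/2})+o(1)\}$, and $\omega$ is arbitrary. ∎

## 4. THE CORRECTION FACTOR

This section studies the equations (1.5). Put $\Lambda(h)=\log\{(1-h)/h\}$. For $0\le a<1$ and $g\ge0$, let $\langle\cdot\rangle$ denote expectation under the density $e^{a\Lambda(h)-gh}/I$ on $(0,1)$, and let $M=\langle h\rangle$. The equations read

$$
L=gM=1-a\langle\Lambda\rangle,\qquad\kappa=gIe^L.\tag{4.1}
$$

Three facts will be used. First, the mean of a decreasing function of $h$ increases with both $a$ and $g$, because its derivatives are covariances with the decreasing functions $\Lambda$ and $-h$. In particular $\langle\Lambda\rangle\ge0$, so that

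$$
gI(a,g)\ge gI(0,g)=1-e^{-g}.\tag{4.2}
$$

Second, at $g=0$ the distribution is Beta$(1-a,1+a)$, with

$$
I=\pi a/\sin\pi a,\qquad M=(1-a)/2,\qquad a\langle\Lambda\rangle=1-\pi a\cot\pi a.\tag{4.3}
$$

Third, for $a>0$, the density multiplied by $h$ or by $h(1-h)$ vanishes at both endpoints. Integrating the derivatives of these products gives

$$
a\langle(1-h)^{-1}\rangle=1-gM,\qquad 1-a-2M=g\langle h(1-h)\rangle.\tag{4.4}
$$

*Lemma 5:* For every $\kappa\in(0,e)$, equations (4.1) have a solution with $0<a<\frac12$ and $g>0$. Every such solution has $0<L<1$.

*Proof:* By (4.4), $gM<1$, and the equation $gM=1-a\langle\Lambda\rangle$ is equivalent to $\langle\Lambda-(1-h)^{-1}\rangle=0$. This mean is strictly increasing in $a$ and $g$. It tends to $-\infty$ as $a\to0$, and it equals $-\pi\cot\pi a$ at $g=0$. It therefore has a unique zero $a(g)$, continuous in $g$, with $a(0)=\frac12$ and $a(g)<\frac12$ for $g>0$. Along this curve, $gIe^L\to0$ as $g\to0$.

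Now let $g\to\infty$ along the curve. The mean $\langle\Lambda\rangle$ is at least its value at $a=0$, which tends to infinity. Since $a\langle\Lambda\rangle<1$, we get $a\to0$. Splitting the first mean in (4.4) at $h=\frac12$ and using (4.2),

$$
0<1-L\le2a+e^{-g/2}/I\to0.
$$

Convexity of $\log I$ in $a$ gives $0\le\log\{I(a,g)/I(0,g)\}\le a\langle\Lambda\rangle=1-L$. Hence $gI\to1$ and $gIe^L\to e$. The intermediate value theorem finishes the proof. ∎

*Lemma 6:* For every such solution, $\Gamma=\kappa/\{2\pi(e^L-1)\}$ satisfies

$$
\frac e{2\pi(e-1)}<\Gamma<1.\tag{4.5}
$$

It tends to the upper bound as $\kappa\to0$ and to the lower bound as $\kappa\to e$.

*Proof:* From (4.1),

$$
\Gamma=\frac{gI}{2\pi(1-e^{-L})}=\frac{Ie^L}{2\pi M}\cdot\frac L{e^L-1}.\tag{4.6}
$$

For the lower bound put $\xi=e^{-g}$. Since $M$ decreases with $a$ and $g>2\tanh(g/2)$,

$$
1-L\ge\frac{g\xi}{1-\xi}>\frac{2\xi}{1+\xi}\ge\log\{1+(e-1)\xi\}.
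$$

In the last inequality the two sides agree at $\xi=0$ and $\xi=1$, and the derivative of their difference has the sign of $3-e-(e-1)\xi^2$, first positive and then negative. Thus $1-e^{-L}<(1-\xi)(e-1)/e$. With (4.2) and (4.6), this proves the lower bound.

For the upper bound, compare our density with the exponential density of mean $M$. Nonnegativity of the Kullback–Leibler divergence gives $\log(I/M)\le1+a\langle\Lambda\rangle-gM=2-2L$, that is,

$$
\kappa\le Le^{2-L}.\tag{4.7}
$$

Since $L/(e^L-1)\le e^{-L/2}$, we get $\Gamma\le e^{11/6}/(2\pi)<1$ whenever $L\ge\frac19$.

Suppose instead that $L<\frac19$. Put $x=\frac12-a$ and $D=1-a-2M$. By (4.4), $0<D\le L(1-M)$. This first gives $M>\frac16$, and then $L\ge1.2D$ and $D<\frac5{54}$. The function $\Lambda+4h$ is decreasing, so its mean is at least its mean at $g=0$. By (4.1) and (4.3), this says

$$
L+2aD\le\pi a\cot\pi a\le\pi^2x/2\le5x,
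$$

where the middle step uses the tangent at $a=\frac12$ to the concave function $\pi a\cot\pi a$. If $x\le.05$, we obtain $2.1D\le5x$. If $x>.05$, then $D<2x$. In either case $D\le2.4x$, so $D^*=1.4D+1.2D^2$ satisfies $D^*<.14$ and $D^*\le3.65x$.

Jensen's inequality gives $Ie^L\le I\langle e^{gh}\rangle=\pi a/\sin\pi a$. Hence, by (4.6),

$$
\Gamma\le\frac{1-2x}{\cos(\pi x)(1+2x-2D)(1+L/2)}\le\frac{1-2x}{\cos(\pi x)(1+2x-D^*)}.
$$

If $D^*\le2x$, the right side is below one because $\cos\pi x>1-2x$. Otherwise $x<.07$, and the denominator is at least $1-1.65x-5x^2>1-2x$. This proves (4.5).

As $\kappa\to0$, (4.2) forces $g\to0$. Then $a\to\frac12$, $I\to\pi/2$, $M\to\frac14$ and $L\to0$, so $\Gamma\to1$. As $\kappa\to e$, (4.7) forces $L\to1$, which gives the other limit. ∎

## 5. EFFICIENCY WHEN $p$ IS COMPARABLE TO $m$

Throughout this section $p\to\infty$, $\Delta\to\infty$ and $p/m\to\kappa\in(0,\infty)$.

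We use the following form of Gordon's inequality [8], due to Thrampoulidis, Oymak and Hassibi [16]. Let the matrix $\mathbf W$ and the vectors $\mathbf G\in\mathbb R^n$, $\tilde{\mathbf G}\in\mathbb R^{p-1}$ have independent standard normal entries. For compact sets $\mathcal C$, $\mathcal H$ and continuous $\psi$, put

$$
\begin{aligned}
Y&=\min_{\boldsymbol\theta\in\mathcal C}\max_{\mathbf h\in\mathcal H}\{\psi(\boldsymbol\theta,\mathbf h)-\mathbf h'\mathbf W\boldsymbol\eta\},\\
Y^\circ&=\min_{\boldsymbol\theta\in\mathcal C}\max_{\mathbf h\in\mathcal H}\{\psi(\boldsymbol\theta,\mathbf h)-|\boldsymbol\eta|\mathbf h'\mathbf G-|\mathbf h|\boldsymbol\eta'\tilde{\mathbf G}\}.
\end{aligned}
$$

Then

$$
\operatorname{prob}\{Y<x\}\le2\operatorname{prob}\{Y^\circ\le x\}.\tag{5.1}
$$

If both sets are convex, and $\psi$ is convex in $\boldsymbol\theta$ and concave in $\mathbf h$, then also

$$
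\operatorname{prob}\{Y>x\}\le2\operatorname{prob}\{Y^\circ\ge x\}.\tag{5.2}
$$

(The statement in [16] has no coordinates $b,\rho$. To include them, adjoin $\omega b,\omega\rho$ to $\boldsymbol\eta$ and let $\omega\to0$.) We apply these inequalities conditionally on the $(y_j,u_j)$, with $\mathbf W$ having rows $\mathbf w_j'$. Write $\chi=|\tilde{\mathbf G}|$, so that $\chi^2/m\to\kappa$ in probability.

We also need a law of large numbers on the scale $m$. For $\vartheta=(b,\rho,\sigma)$, let $X_j=by_j+\rho u_j+\sigma G_j$. If $\rho>\frac12$, $a=1/(2\rho)$, and $|f|$ is bounded by a multiple of $\ell+\ell^2$, then

$$
\frac1m\sum_jf(X_j)\to\cosh(ab)\,e^{a^2\sigma^2/2}\int f(x)\,ae^{ax}dx\quad\text{in probability}.\tag{5.3}
$$

Indeed, under the limiting density $e^{u/2}/4$ from Section 2, the set $\{X<x\}$ has mass $\cosh(ab)e^{a^2\sigma^2/2}e^{ax}$. Dominated convergence gives the limit of the mean, and the variance is $O(1/m)$.

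*Lemma 7:* Let $\kappa<e$, and let $(a_*,g_*,L_*)$ be any solution as in Lemma 5. With probability tending to one, $F$ attains its minimum. In probability,

$$
(\bar b,\bar\rho,|\bar{\boldsymbol\eta}|)\to\vartheta_*=(0,\rho_*,\sigma_*)=\big(0,\ 1/(2a_*),\ (2L_*)^{1/2}/a_*\big).
$$

*Proof:* Let $H(h)=-h\log h-(1-h)\log(1-h)$. For $\gamma\ge0$ define

$$
\ell_\gamma(x)=\max_{0\le h\le1}\{H(h)-hx-\gamma h^2/2\}.
$$

Then $\ell_0=\ell$. The unique maximizer $h_\gamma(x)$ solves $x=\Lambda(h)-\gamma h$, and

$$
\ell_\gamma'=-h_\gamma,\qquad \ell_\gamma(x)=\ell(x+\gamma h_\gamma)+\gamma h_\gamma^2/2.
$$

Both $\ell_\gamma$ and $h_\gamma$ lie between $0$ and $\ell$. Integrating by parts and changing variables from $x$ to $h$ gives, for $0<a<1$,

$$
\int\ell_\gamma\,ae^{ax}dx=\frac{I(a,a\gamma)}a,\qquad\int h_\gamma^2\,ae^{ax}dx=2I(a,a\gamma)M(a,a\gamma).\tag{5.4}
$$

The formula for $\ell_0$ puts $\min_{\mathcal C}F$ in the form $Y$, with $\mathcal H=[0,1]^n$. Suppose $\mathcal C$ is invariant under rotations of $\boldsymbol\eta$. In $Y^\circ$ the best direction for $\boldsymbol\eta$ is then that of $\tilde{\mathbf G}$. So $Y^\circ$ is the minimum, over the corresponding values of $\vartheta=(b,\rho,|\boldsymbol\eta|)$, of

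$$
F^\circ(\vartheta)=\max_{\mathbf h\in[0,1]^n}\Big[\sum_j\{H(h_j)-h_jX_j\}-\sigma\chi|\mathbf h|\Big].
$$

We bound $F^\circ$ from below away from $\vartheta_*$, and from above at $\vartheta_*$.

*Lower bound.* Put $\gamma_*=g_*/a_*$ and $k=\gamma_*/\sigma_*$. Since $\chi|\mathbf h|\le k|\mathbf h|^2/2+\chi^2/(2k)$,

$$
\frac{F^\circ(\vartheta)}m\ge\Psi_n(\vartheta)=\frac1m\sum_j\ell_{k\sigma}(X_j)-\frac{\sigma\chi^2}{2km}.
$$

The function $\Psi_n$ is convex on $\{\sigma\ge0\}$, being a maximum of affine functions. For $\rho>\frac12$ and $\sigma>0$, (5.3) and (5.4) show that it converges in probability to

$$
\Psi(\vartheta)=\frac1a\Big\{\cosh(ab)e^LI(a,g)-\frac{\kappa L}g\Big\},\qquad
a=\frac1{2\rho},\quad L=\frac{a^2\sigma^2}2,\quad g=ak\sigma.
$$

Regard $b,L,g,a$ for the moment as free variables. At $b=0$ the derivative in $b$ vanishes, and those in $L$, $g$ and $a$ are

$$
\frac1a\Big(e^LI-\frac\kappa g\Big),\qquad
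\frac1a\Big(\frac{\kappa L}{g^2}-e^LIM\Big),\qquad
\frac1{a^2}\Big\{e^LI(a\langle\Lambda\rangle-1)+\frac{\kappa L}g\Big\}.
$$

All three vanish at a solution of (4.1). Thus $\vartheta_*$ is a stationary point of $\Psi$.

Moreover, $\Psi$ is strictly convex. Apart from a linear term, it is the integral of $\ell_{k\sigma}(X)$ against the limiting measure of $(y,u,G)$. If it were affine between $\vartheta$ and $\tilde\vartheta$, the integrand would be affine there for almost every $(y,u,G)$. The maximizer $h$ at the midpoint would then be the maximizer at both ends, giving $X-\tilde X=k(\tilde\sigma-\sigma)h$. The right side is bounded, which forces $\rho=\tilde\rho$ and $\sigma=\tilde\sigma$, and then $b=\tilde b$.

Pointwise convergence in probability of convex functions on an open convex set is uniform on compact subsets [13]. Let $\mathcal U$ be a small open cube centered at $\vartheta_*$. There is a $c_{\mathcal U}>0$ such that, with probability tending to one, $\Psi_n\ge\Psi(\vartheta_*)+c_{\mathcal U}>\Psi_n(\vartheta_*)$ on the boundary of $\mathcal U$. Convexity carries this bound outside the cube:

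$$
F^\circ(\vartheta)/m\ge\Psi(\vartheta_*)+c_{\mathcal U}\quad\text{for all }\vartheta\notin\mathcal U\text{ with }\sigma\ge0.\tag{5.5}
$$

*Upper bound.* Take $\vartheta=\vartheta_*$. If $|\mathbf v|\le\sigma_*\chi$, then $-\sigma_*\chi|\mathbf h|\le-\mathbf h'\mathbf v$, and so $F^\circ(\vartheta_*)\le\sum_j\ell(X_j+v_j)$. Put $v_j^*=\gamma_*h_{\gamma_*}(X_j)$. By (5.3), (5.4) and (4.1), with $I$ and $M$ evaluated at $(a_*,g_*)$,

$$
\frac{|\mathbf v^*|^2}m\to2\gamma_*^2e^{L_*}IM=\kappa\sigma_*^2,\qquad
\frac1m\sum_j\ell(X_j+v_j^*)\to\frac{e^{L_*}I}{a_*}-\frac{\kappa\sigma_*^2}{2\gamma_*}=\Psi(\vartheta_*).
$$

For $0<\omega<1$, the vector $\mathbf v=(1-\omega)\mathbf v^*$ meets the constraint with probability tending to one. Using it in place of $\mathbf v^*$ raises the sum by at most $\omega\sum_jv_j^*$, and $m^{-1}\sum_jv_j^*$ has a finite limit by (5.3). Hence

$$
F^\circ(\vartheta_*)/m\le\Psi(\vartheta_*)+o_P(1).\tag{5.6}
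$$

*Location of the minimum.* Let $\delta$ be the half-width of $\mathcal U$, and put

$$
\mathcal C=\{|b|\le\delta,\ |\rho-\rho_*|\le\delta,\ |\boldsymbol\eta|\le\sigma_*+\delta\}.
$$

Let $\mathcal C'$ be the compact subset on which $(b,\rho,|\boldsymbol\eta|)\notin\mathcal U$. Apply (5.2) and (5.6) to $\mathcal C$, and (5.1) and (5.5) to $\mathcal C'$. With probability tending to one, $\min_{\mathcal C}F<\min_{\mathcal C'}F$. Since $\mathcal C'$ contains the boundary of $\mathcal C$, the minimizer over $\mathcal C$ is interior. It is thus the global minimizer, and its value of $(b,\rho,|\boldsymbol\eta|)$ lies in $\mathcal U$. ∎

Limits in probability are unique, so Lemma 7 also shows that the solution in Lemma 5 is unique. Thus $L$ and $\Gamma$ are functions of $\kappa$ alone.

*Theorem 2:* Let $\pi_1$ be fixed, and suppose $p\to\infty$, $\Delta\to\infty$ and $p/m\to\kappa$.

(a) If $0<\kappa<e$, then $\overline{\mathrm{ER}}/\varepsilon\to e^L$ in probability and in mean, and

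$$
\mathrm{Eff}_{n,p}/\mathrm{Eff}_p(\lambda,\Delta)\to\Gamma(\kappa).
$$

The factor $\Gamma$ obeys the bounds (4.5), neither of which can be improved.

(b) If $e<\kappa<\infty$, the training set is linearly separable with probability tending to one.

*Proof:* In (a), $\sigma_*^2/(8\rho_*^2)=L$, so Lemmas 1 and 7 give convergence in probability. Lemma 2 gives convergence in mean. The expected regret of logistic regression is therefore asymptotic to $\varepsilon(e^L-1)$. By Lemma 3 and (3.3), that of normal discrimination is asymptotic to

$$
\mathrm{Eff}_p\cdot K_0\bar V/2\sim\mathrm{Eff}_p\cdot\varepsilon\kappa/(2\pi).
$$

Dividing gives the stated limit, and Lemma 6 gives the bounds.

For (b), choose $\omega>0$ with $e^{1+\omega/2}<\kappa$. The variable

$$
Y=\min_{|\boldsymbol\eta|\le\sqrt8}\ \max_j\{-u_j-\boldsymbol\eta'\mathbf w_j\}
$$

has the form required for (5.2), with $\mathcal H$ the probability simplex. With $X_j=u_j+\sqrt8\,G_j$,

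$$
Y^\circ\le\max_{\mathbf h\in\mathcal H}\{-\mathbf h'\mathbf X-\sqrt8\,\chi|\mathbf h|\}
\le-\omega+\max_{\mathbf h\in\mathcal H}|\mathbf h|\Big[\Big\{\sum_j(\omega-X_j)_+^2\Big\}^{1/2}-\sqrt8\,\chi\Big].
$$

By (5.3), $m^{-1}\sum_j(\omega-X_j)_+^2\to8e^{1+\omega/2}<8\kappa$. So $Y^\circ\le-\omega$ with probability tending to one. By (5.2), $Y<0$ with probability tending to one, and $Y<0$ implies separability. ∎

## 6. ANGULAR ERROR IN FINITE SAMPLES

Now fix $p\ge2$, $n\ge p+2$ and $\Delta>0$. Condition on labels with $n_1,n_0\ge1$, so that the results apply whether the group sizes are random or set in advance.

Call a procedure *equivariant* if it produces a linear function whose slope $\boldsymbol\beta$ is almost surely nonzero, and if a nonsingular affine transformation of the data transforms that function in the same way, up to a positive factor. Normal discrimination is equivariant. So is logistic regression, provided the separating function is chosen equivariantly when one is needed. One such choice maximizes the smallest margin among functions whose training scores have unit variance.

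The angular error $\alpha\in[0,\pi]$ is the angle between $\boldsymbol\beta$ and $\mathbf e_1$ in the coordinates of Section 2. Efron [7, Section 4] compared its limiting distributions for the two procedures.

Express the centered data in an orthonormal basis of the contrasts in $\mathbb R^n$. This gives an $(n-1)\times p$ matrix $\mathbf X=\mathbf Z+\boldsymbol\mu\mathbf e_1'$, where $\mathbf Z$ is standard normal and $\boldsymbol\mu$ represents the centered vector of the $\Delta y_j/2$. Let $\mathcal V$ be the column space of $\mathbf X$, and let $r$ be the length of the projection of $\boldsymbol\mu$ on $\mathcal V$.

Two matrices with the same column space differ by a nonsingular transformation. For an equivariant procedure, therefore, the unit score vector $\mathbf v=\mathbf X\boldsymbol\beta/|\mathbf X\boldsymbol\beta|$ depends only on $\mathcal V$. Put

$$
r_1=\mathbf v'\boldsymbol\mu,\qquad r_2=(r^2-r_1^2)^{1/2}.
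$$

The slope of normal discrimination is a positive multiple of $(\mathbf X'\mathbf X)^{-1}\mathbf X'\boldsymbol\mu$, so it has $r_1=r$ and $r_2=0$. For any other procedure, $r_1/r$ is the sample correlation of its scores with those of normal discrimination.

Let $k=n-p-1$. Let $\mathbf Z_0$ be a standard normal square matrix of order $p-1$, and let $\mathbf E_{11}$ have a one in its first position and zeros elsewhere. Define

$$
U(x)=\int_0^\infty\tau^ke^{-\tau^2/2+x\tau}d\tau,\qquad
B(x)=\frac{E|\det(\mathbf Z_0+x\mathbf E_{11})|^{k+1}}{E|\det\mathbf Z_0|^{k+1}}.
$$

*Lemma 8:* Given $\mathcal V$, the angular error of an equivariant procedure has density

$$
C_{n,p}(r)\,(\sin\alpha)^{p-2}\,e^{(r^2\sin^2\alpha)/2}\;U(r_1\cos\alpha)\,B(r_2\sin\alpha),\tag{6.1}
$$

where the constant depends only on $n$, $p$ and $r$.

*Proof:* We use the linear Blaschke–Petkantschin formula [14, Theorem 7.2.1]. It says that Lebesgue measure on $j$-tuples of vectors in $\mathbb R^N$ is a constant multiple of $|\det\mathbf M|^{N-j}d\mathbf M\,d\mathcal V$. Here $d\mathcal V$ is the uniform measure for their span, and $\mathbf M$ holds their coordinates in an orthonormal basis of the span.

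Choose an orthonormal basis $\mathbf Q$ of $\mathcal V$, depending only on $\mathcal V$, with first vector $\mathbf v$ and with $\mathbf Q'\boldsymbol\mu=(r_1,r_2,0,\dots,0)'$. Given $\mathcal V$, the matrix $\mathbf M=\mathbf Q'\mathbf X$ has density proportional to

$$
|\det\mathbf M|^k\exp\{-\tfrac12\operatorname{tr}\mathbf M'\mathbf M+r_1M_{11}+r_2M_{21}\}.
$$

Multiplying $\mathbf M$ on the left by an orthogonal matrix shows that the normalizing constant depends on $(r_1,r_2)$ only through $r$.

The vector $\mathbf M\boldsymbol\beta$ is a positive multiple of $\mathbf e_1$. Hence $\boldsymbol\nu=\boldsymbol\beta/|\boldsymbol\beta|$ is orthogonal to the last $p-1$ rows of $\mathbf M$, and the first row has a component $\tau>0$ along $\boldsymbol\nu$. Let $\mathbf M_0$ hold the coordinates of the last $p-1$ rows in $\boldsymbol\nu^\perp$. Then $|\det\mathbf M|=\tau|\det\mathbf M_0|$, and a second use of the formula, for these rows, contributes one more factor $|\det\mathbf M_0|$.

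The vector $\mathbf e_1$ has component $\cos\alpha$ along $\boldsymbol\nu$ and a projection of length $\sin\alpha$ on $\boldsymbol\nu^\perp$. Up to constants depending only on $n$ and $p$, integration over $\tau$, over the rest of the first row, and over $\mathbf M_0$ gives, respectively,

$$
U(r_1\cos\alpha),\qquad e^{(r_1^2\sin^2\alpha)/2},\qquad e^{(r_2^2\sin^2\alpha)/2}B(r_2\sin\alpha).
$$

Surface measure for $\boldsymbol\nu$ supplies the factor $(\sin\alpha)^{p-2}$. ∎

*Theorem 3:* Let $p\ge2$, $n\ge p+2$, $n_1,n_0\ge1$ and $\Delta>0$. Let $\hat\alpha$ be the angular error of normal discrimination, and $\alpha$ that of any equivariant procedure. Then

$$
\operatorname{prob}\{\alpha\le x\}\le\operatorname{prob}\{\hat\alpha\le x\}\qquad(0\le x\le\pi).\tag{6.2}
$$

If also $n_1=n_0$ and $\pi_1=\frac12$, the error rates satisfy

$$
\operatorname{prob}\{\mathrm{ER}\le x\}\le\operatorname{prob}\{\widehat{\mathrm{ER}}\le x\}\qquad(x<\tfrac12).\tag{6.3}
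$$

*Proof:* By (6.1), the ratio of the conditional density of $\alpha$ to that of $\hat\alpha$ is

$$
\frac{U(r_1\cos\alpha)}{U(r\cos\alpha)}\,B(r_2\sin\alpha).\tag{6.4}
$$

The function $B$ is even, and it is convex because the determinant is affine in $x$. It is therefore nondecreasing on $[0,\infty)$, with $B(0)=1$. The function $U$ is increasing and log-convex.

Since $r_1\le r$, the ratio (6.4) is at least one for $\alpha\ge\pi/2$. For $t\ge0$,

$$
r_1(\log U)'(r_1t)\le r(\log U)'(rt),
$$

so (6.4) is nondecreasing on $[0,\pi/2]$. Thus it is at most one up to some point and at least one afterward. Both densities integrate to one, which proves (6.2) given $\mathcal V$, and hence unconditionally.

For (6.3), scale the fitted function to $\boldsymbol\nu'(\mathbf x-\bar{\mathbf x})+\xi$, where $\bar{\mathbf x}$ is the grand mean. By equivariance $\xi$ depends only on $\mathbf X$, and for normal discrimination $\xi=0$. The mean $\bar{\mathbf x}$ is $N_p(\mathbf 0,\mathbf I/n)$ and independent of $\mathbf X$. Given $\mathbf X$, then, $T=\xi-\boldsymbol\nu'\bar{\mathbf x}$ is $N(\xi,1/n)$. With $\Phi$ the standard normal distribution function,

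$$
\mathrm{ER}=\tfrac12\Phi(-\tfrac12\Delta\cos\alpha+T)+\tfrac12\Phi(-\tfrac12\Delta\cos\alpha-T).
$$

This expression increases with $\alpha$. It is at least $\frac12$ for $\alpha\ge\pi/2$, and it increases with $|T|$ for $\alpha<\pi/2$. For $x<\frac12$, the values of $T$ with $\mathrm{ER}\le x$ therefore form a symmetric interval, possibly empty, which shrinks as $\alpha$ grows. The probability of this interval is largest when $\xi=0$, and it is then a nonincreasing function of $\alpha$. Now (6.3) follows from (6.2). ∎

## REFERENCES

[1] Albert, A. and Anderson, J.A., "On the Existence of Maximum Likelihood Estimates in Logistic Regression Models," *Biometrika*, 71 (1984), 1–10.

[2] Bach, F., "Self-Concordant Analysis for Logistic Regression," *Electronic Journal of Statistics*, 4 (2010), 384–414.

[3] Bowker, A.H., "A Representation of Hotelling's $T^2$ and Anderson's Classification Statistic $W$ in Terms of Simple Statistics," in *Contributions to Probability and Statistics*, Stanford: Stanford University Press, 1960.

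[4] Chardon, H., Lerasle, M. and Mourtada, J., "Finite-Sample Performance of the Maximum Likelihood Estimator in Logistic Regression," arXiv:2411.02137, 2024.

[5] Das Gupta, S., "Optimum Classification Rules for Classification into Two Multivariate Normal Populations," *Annals of Mathematical Statistics*, 36 (1965), 1174–84.

[6] Deng, Z., Kammoun, A. and Thrampoulidis, C., "A Model of Double Descent for High-Dimensional Binary Linear Classification," arXiv:1911.05822, 2019.

[7] Efron, B., "The Efficiency of Logistic Regression Compared to Normal Discriminant Analysis," *Journal of the American Statistical Association*, 70 (1975), 892–98.

[8] Gordon, Y., "Some Inequalities for Gaussian Processes and Applications," *Israel Journal of Mathematics*, 50 (1985), 265–89.

[9] He, X. and Shao, Q.-M., "On Parameters of Increasing Dimensions," *Journal of Multivariate Analysis*, 73 (2000), 120–35.

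[10] Lee, Y. and Wang, R., "Does Modeling Lead to More Accurate Classification?: A Study of Relative Efficiency in Linear Classification," *Journal of Multivariate Analysis*, 133 (2015), 232–50.

[11] Mai, X. and Liao, Z., "High Dimensional Classification via Regularized and Unregularized Empirical Risk Minimization: Precise Error and Optimal Loss," arXiv:1905.13742, 2019.

[12] Mignacco, F., Krzakala, F., Lu, Y.M. and Zdeborová, L., "The Role of Regularization in Classification of High-Dimensional Noisy Gaussian Mixture," arXiv:2002.11544, 2020.

[13] Pollard, D., "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7 (1991), 186–99.

[14] Schneider, R. and Weil, W., *Stochastic and Integral Geometry*, Berlin: Springer, 2008.

[15] Taheri, H., Pedarsani, R. and Thrampoulidis, C., "Optimality of Least-Squares for Classification in Gaussian-Mixture Models," *IEEE International Symposium on Information Theory*, 2020.

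[16] Thrampoulidis, C., Oymak, S. and Hassibi, B., "Regularized Linear Regression: A Precise Analysis of the Estimation Error," *Proceedings of the 28th Conference on Learning Theory* (2015), 1683–1709.

[17] Vershynin, R., *High-Dimensional Probability*, Cambridge: Cambridge University Press, 2018.

[18] Vitale, R.A., "Some Comparisons for Gaussian Processes," *Proceedings of the American Mathematical Society*, 128 (2000), 3043–46.
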